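# A memory–query trade-off for nonlinear composite problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $f(u)+h(u)+g(c(u)-b)$, where $f$ is convex, $g$ is convex and Lipschitz, $h$ and $c$ are smooth, and the Jacobian of $c$ is accessed through products with vectors. All Lipschitz constants equal one, and $\Delta$ bounds the initial gap. We prove that improving on methods that store a few vectors can require nearly quadratic memory. Let $\epsilon$ be small, $r\ge\epsilon^{-6}$ and $\Delta=r\epsilon^2$, and consider affine maps $c\colon\mathbb R^d\to\mathbb R^r$ with $d$ a suitable multiple of $r\log r$. In the worst case, every randomized algorithm with at most $\epsilon^5r^2$ bits of memory needs $\Omega(\Delta\epsilon^{-5/2})$ queries to find an $\epsilon$-KKT point. This rate is attained with $\tilde{\mathcal O}(r)$ bits, whereas $\tilde{\mathcal O}(r^2)$ bits reduce it to $\mathcal O(\Delta\epsilon^{-2})$.

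## 1 Introduction

This paper asks how much an algorithm must remember in order to solve a nonconvex composite problem with few evaluations. The problem is the one for which Vũ and Papadimitriou [16] proposed a nonlinear ADMM. It includes exact penalty formulations, robust regression and nonlinear imaging models. Since we count memory in bits, we work in finite dimension.

**Problem 1.1** Let $r\le d$ and $b\in\mathbb R^r$. Let $h\colon\mathbb R^d\to\mathbb R$ and $c\colon\mathbb R^d\to\mathbb R^r$ be differentiable. Let $f\colon\mathbb R^d\to\left]-\infty,+\infty\right]$ and $g\colon\mathbb R^r\to\mathbb R$ be proper, lower semicontinuous and convex. We seek to solve
$$\min_{u\in\mathbb R^d}\ \varphi(u)=f(u)+h(u)+g(c(u)-b).\tag{1}$$

We call $(\bar u,\bar v)$ an *$(\epsilon,\delta)$-saddle point* if
$$c(\bar u)-b\in\partial g^*(\bar v)+B(0;\delta)\quad\text{and}\quad-\nabla c(\bar u)^*\bar v\in(\nabla h+\partial f)(\bar u)+B(0;\epsilon).\tag{2}$$
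The choice $\delta=\epsilon$ gives the $\epsilon$-KKT conditions of [16]. From now on $b$ is absorbed into $c$.

**Assumption 1.2**

1. The mappings $g$, $c$, $\nabla c$ and $\nabla h$ are $1$-Lipschitz.
2. $\varphi(0)-\inf\varphi\le\Delta$.

**Definition 1.3** A *query* $(u,p,y)$ returns the exact values of
$$h(u),\quad\nabla h(u),\quad c(u),\quad\nabla c(u)p,\quad\nabla c(u)^*y.$$
An *algorithm with $S$ bits* keeps a state in $\{0,1\}^S$ between queries. Each query is a function of the current state. The next state, or the output after the last query, is a function of the current state and the answer. These functions are arbitrary Borel maps. They may depend on $f$, $g$, the parameters of the problem, the query number and a random seed.

Thus computation between queries is free, including every use of $f$ and $g$. The model covers finite-precision implementations of linearized ADMM, primal-dual splitting, Anderson acceleration and limited-memory quasi-Newton methods.

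## 2 Related Work and Contribution

Drusvyatskiy and Paquette [8] analysed Problem 1.1 with Jacobian-vector products. When $f=0$ and $\nabla h$ is bounded, the single-loop augmented Lagrangian method of [11] finds an $\epsilon$-KKT point in $\mathcal O(\epsilon^{-5/2})$ iterations. Pan, Zheng and Li [13] proved that this exponent is optimal for deterministic methods in smooth nonconvex-concave minimax optimization. The dual dimension of their examples is comparable to their query bound. In smaller dimension one can do better: an affine $c$ can be learned with $r$ queries, after which $\mathcal O(\Delta\epsilon^{-2})$ proximal gradient steps suffice. More refined ways of saving queries by storing a matrix model appear in [9, 10]. These results leave open whether the storage is necessary.

The corresponding question in convex optimization was raised in [17]. Superlinear memory lower bounds were obtained in [12], and nearly quadratic ones in [3, 6, 2]. They concern nonsmooth convex functions or feasibility problems, where a subgradient or separation oracle discloses one row of a hidden matrix at a time. In Problem 1.1 the nonsmooth terms are known, the unknown data are smooth, and each query returns complete matrix-vector products.

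**Contribution:** We prove a memory–query lower bound for Problem 1.1 that applies to all randomized algorithms, already when $c$ is linear (Theorem 4.2). To our knowledge, it is the first superlinear memory lower bound for this problem. For small $\epsilon$, $r\ge\epsilon^{-6}$, $\Delta=r\epsilon^2$ and $d$ of order $r\log r$, it determines the query complexity for every memory size from $\tilde{\mathcal O}(r)$ to $\epsilon^5r^2$ bits (Corollary 4.3). Throughout this range, extra memory saves at most a constant factor.

The proof uses several earlier ideas. Hidden nonconvex chains come from [5], and our switch between blocks resembles that of [1]. Weighted paths between an entrance and an exit appear in [13]. Removing a memory state by a union bound over repeated challenges is a technique from time–space trade-offs [4, 7]. The new ingredients are an instance that sends all its challenges through one operator, and a bound on how fast exact products can cross that operator (Lemma 5.3). The upper bounds combine known tools [13, 14, 15]. We prove them so that both sides of the comparison hold in the model of Definition 1.3.

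## 3 Algorithm

Let $\beta=\delta/2$, $\tau=\epsilon/14$ and $\lambda=3/\sqrt\delta$. We equip $\mathbb R^d\times\mathbb R^r$ with the Hilbert norm $|(u,y)|^2=4\|u\|^2+\beta\|y\|^2$. Given $x$, put $J=\nabla c(x)$, $\ell_x(u)=c(x)+J(u-x)$ and
$$\mathcal T_x(u,y)=\Big(\tfrac14\big(\partial f(u)+\nabla h(x)+J^*y\big)+u-x,\ \ \tfrac1\beta\big(\partial g^*(y)-\ell_x(u)\big)+y\Big).$$
This operator is maximally monotone and $1$-strongly monotone. Tseng's step [15] for $\mathcal T_x$ maps $z=(u,y)$ to $z^+=(u^+,y^+)$ through $\tilde z=(\tilde u,\tilde y)$:
$$\begin{cases}\tilde u=\operatorname{prox}_{\sigma f}\big(\frac{\lambda u+x}{\lambda+1}-\sigma(\nabla h(x)+J^*y)\big),&\sigma=\frac1{4(\lambda+1)},\\[2pt] \tilde y=\operatorname{prox}_{\sigma'g^*}\big(\frac{\lambda y}{\lambda+1}+\sigma'\ell_x(u)\big),&\sigma'=\frac1{\beta(\lambda+1)},\\[2pt] u^+=\tilde u-\frac1{4\lambda}J^*(\tilde y-y),\\[2pt] y^+=\tilde y+\frac1{\beta\lambda}J(\tilde u-u).\end{cases}\tag{3}$$

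The algorithm has two versions. Version A stores a few vectors. Version B applies when $c$ is affine, and first uses $r$ queries to store a rounded copy $J^\circ$ of its matrix. All stored numbers are rounded, to an accuracy fixed in Section 5.1. Write $z_k=(x_k,y_k)$ and start from $z_0=0$.

**Step 1: Primal-dual step.** In Version A, obtain $z_{k+1}$ from $z_k$ by $\lceil6\lambda\rceil$ steps (3) with $x=x_k$. In Version B, obtain $z_{k+1}$ by rounding the zero of the operator $\mathcal T_{x_k}$ with $J$ replaced by $J^\circ$.

**Step 2: Test.** If $|z_{k+1}-z_k|>2\tau$, set $k\leftarrow k+1$ and return to Step 1.

**Step 3: Output.** In Version A, keep $x=x_k$, perform $\lceil2\lambda\log(4\lambda)\rceil$ further steps (3), and return the point $\tilde z$ of one more step. In Version B, recompute the zero of Step 1 and return it unrounded.

## 4 Complexity Results

Throughout, $Q=\Delta/\epsilon^2$. The constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute, and a tilde hides logarithmic factors.

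**Theorem 4.1** [Upper bounds] *Suppose that Assumption 1.2 holds and $0<\epsilon^2\le\delta\le\min\{1,\Delta\}$. Put $\Lambda=\log(2d(1+\Delta)/\epsilon)$.*

1. *Version A finds an $(\epsilon,\delta)$-saddle point with $\mathcal O(d\Lambda)$ bits and $\mathcal O\big(\delta^{-1/2}(Q+\log(2/\delta))\big)$ queries.*
2. *If $c$ is affine, Version B finds one with $\mathcal O(rd\Lambda)$ bits and $r+\mathcal O(Q)$ queries.*

**Theorem 4.2** [Memory–query lower bound] *There is an absolute constant $C\ge2$ with the following property. Let $0<\epsilon^2\le\delta$ and $\Delta\ge C\delta$, and let $n,r,d,S$ be positive integers such that*
$$2\le n\le\frac1{C\sqrt\delta},\qquad d\ge2r+CQ\log(rQ),\qquad S+r\log(rQ)\le\Big(\frac{\epsilon^2}\delta\Big)^3\frac{r^2}{Cn^4}.\tag{4}$$
*Then there is a distribution of problems satisfying Assumption 1.2, with $f=0$, $g=\|\cdot\|$ and $c$ linear, on which every algorithm with $S$ bits and at most $nQ/C$ queries returns an $(\epsilon,\delta)$-saddle point with probability at most $1/10$.*

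In the two corollaries, complexity means the worst-case number of queries needed to succeed with probability $1/2$ under Assumption 1.2. We take $c$ affine, $d=\lceil3Cr\log r\rceil$, and $\epsilon$ below an absolute constant.

**Corollary 4.3** *Let $\delta=\epsilon$, $r\ge\epsilon^{-6}$ and $\Delta=r\epsilon^2$. There is an absolute constant $C'$ such that the complexity with $S$ bits is*
$$\Theta(\Delta\epsilon^{-5/2})\ \text{ if }\ C'd\log d\le S\le\epsilon^5r^2,\qquad\mathcal O(\Delta\epsilon^{-2})\ \text{ if }\ S\ge C'rd\log d.$$

For example, fix $a\in\left]0,1/6\right]$ and take $\epsilon=r^{-a}$. Reducing the memory from $\tilde{\mathcal O}(r^2)$ to $r^{2-5a}$ bits multiplies the number of queries by $\Omega(r^{a/2})$. Under a tighter feasibility tolerance, a polynomial separation also holds with $\Delta=1$.

**Corollary 4.4** *Let $\delta=\epsilon^2$, $\Delta=1$ and $r=\lceil\epsilon^{-2}\rceil$. If $d\le S\le r^2/(32C)$, the complexity with $S$ bits is $\Omega(\epsilon^{-3}S^{-1/4})$. In particular, it is $\tilde\Omega(\epsilon^{-5/2})$ with $\tilde{\mathcal O}(d)$ bits, whereas $\tilde{\mathcal O}(d^2)$ bits suffice for $\mathcal O(\epsilon^{-2})$ queries.*

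We do not claim that the factor $\epsilon^5$ in Corollary 4.3 or the exponent $1/4$ in Corollary 4.4 is best possible.

## 5 Proofs

### 5.1 Proof of Theorem 4.1

Let $\hat z_k=(\hat u_k,\hat y_k)$ be the zero of $\mathcal T_{x_k}$. Since $g$ is $1$-Lipschitz, $\|\hat y_k\|\le1$. Put
$$E_k=|z_k-\hat z_k|^2,\qquad R_k=|z_{k+1}-\hat z_k|^2,\qquad G_k=4\|\hat u_k-x_k\|^2.$$
We first assume, and later verify, that
$$R_k\le\max\{E_k,\tau^2\}/100.\tag{5}$$

*Outer iterations.* Let $g_\beta=(g^*+\frac\beta2\|\cdot\|^2)^*$. This function is $1$-Lipschitz and $g-\beta/2\le g_\beta\le g$. Put $\varphi_\beta=f+h+g_\beta\circ c$ and
$$M_x(u)=f(u)+h(x)+\langle\nabla h(x)\mid u-x\rangle+g_\beta(\ell_x(u))+2\|u-x\|^2.$$
Then $\hat u_k$ minimizes $M_{x_k}$, and
$$\varphi_\beta(u)+\|u-x\|^2\le M_x(u)\le\varphi_\beta(u)+3\|u-x\|^2.$$
Hence $V_k=\min M_{x_k}-\inf\varphi_\beta$ satisfies
$$G_k/4\le V_k,\qquad V_{k+1}\le V_k-G_k/4+3R_k/4,\qquad V_0\le\Delta+\beta/2.$$

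Comparing the two operators, we see that $\mathcal T_{x_{k+1}}\hat z_k$ contains a vector $(p/4,q/\beta)$ with
$$\|p\|\le6\|x_{k+1}-x_k\|,\qquad\|q\|=\|\ell_{x_k}(\hat u_k)-\ell_{x_{k+1}}(\hat u_k)\|\le(G_k+R_k)/8.$$
By strong monotonicity,
$$|\hat z_{k+1}-\hat z_k|^2\le3\|x_{k+1}-x_k\|\,|\hat z_{k+1}-\hat z_k|+(G_k+R_k)/4.$$
Since $\|x_{k+1}-x_k\|^2\le(G_k+R_k)/2$, this gives $|\hat z_{k+1}-\hat z_k|^2\le5(G_k+R_k)$. Thus $E_{k+1}\le10G_k+12R_k$, and $\Psi_k=40V_k+E_k$ satisfies
$$0\le\Psi_{k+1}\le\Psi_k-E_k+42R_k,\qquad\Psi_0\le88\Delta.$$

If $E_k\le\tau^2$, then (5) sends the algorithm to Step 3. So every iteration before the last has $E_k>\tau^2$ and decreases $\Psi_k$ by at least $\tau^2/2$. There are therefore $\mathcal O(Q)$ iterations, and $E_k\le88\Delta$ in all of them. At the last one, the test and (5) give $\sqrt{E_k}\le3\tau$.

*The output.* Suppose that the output $\bar z=(\bar u,\bar v)$ satisfies
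$$\operatorname{dist}(0,\mathcal T_{x_k}\bar z)\le\tau.\tag{6}$$
Then $|\bar z-\hat z_k|\le\tau$, so $\|\bar u-x_k\|\le2\tau$. The first residual in (2) is at most $\sqrt\beta\,\tau+\beta+2\tau^2\le\delta$. The second is at most $2\tau+6\|\bar u-x_k\|\le\epsilon$. It remains to verify (5) and (6).

*Version A.* In (3) we have $\lambda(z-z^+)\in\mathcal T_x\tilde z$ and $|z^+-\tilde z|\le|z-\tilde z|/2$. If $\hat z$ is the zero of $\mathcal T_x$, then, using $\lambda\ge3$,
$$\begin{aligned}|z^+-\hat z|^2&=|z-\hat z|^2+|z^+-\tilde z|^2-|z-\tilde z|^2-2\langle z-z^+\mid\tilde z-\hat z\rangle\\&\le|z-\hat z|^2-\tfrac34|z-\tilde z|^2-\tfrac2\lambda|\tilde z-\hat z|^2\le(1-1/\lambda)|z-\hat z|^2.\end{aligned}$$
In particular, $\operatorname{dist}(0,\mathcal T_x\tilde z)\le2\lambda|z-\hat z|$.

A step uses two queries. Round $\tilde z$ and $z^+$ so that $z^+$ changes by at most $\tau/(40\lambda^2)$. After $j$ steps the distance to $\hat z$ is at most $e^{-j/(2\lambda)}|z-\hat z|+\tau/(20\lambda)$. This proves (5) and (6).

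*Version B.* Let $z^\circ$ be the unrounded zero and $\varrho=\operatorname{dist}(0,\mathcal T_{x_k}z^\circ)$. Then $|z^\circ-\hat z_k|\le\varrho$ and
$$\varrho\le\frac{\|J-J^\circ\|}{\sqrt{2\delta}}\,|z^\circ-(x_k,0)|\le\frac{\|J-J^\circ\|}{\sqrt{2\delta}}\big(\varrho+\sqrt{E_k}+1\big).$$
By induction $E_k\le88\Delta$, so $\mathcal O(\Lambda)$ bits per entry of $J^\circ$ ensure $\varrho\le\tau/20$. Rounding $z^\circ$ to within $\tau/20$ gives (5) and (6).

In both versions, the stored vectors and the inverse rounding tolerances are bounded by a polynomial in $2d(1+\Delta)/\epsilon$. Hence $\mathcal O(\Lambda)$ bits per coordinate suffice. ∎

### 5.2 The hard instance

The instance presents unit vectors $e_1,e_2,\dots$ one at a time. To discover $e_{i+1}$, an algorithm must produce a vector correlated with $Pe_i$, where $P$ is a product of $n$ hidden orthogonal matrices. A query advances a vector through only one factor of $P$. All challenges use the same $P$, so an algorithm able to store $P$ avoids this delay.

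Fix $\eta\in\left]0,1\right]$, $T=\lceil\eta^{-2}\rceil$, and integers $n\ge2$, $K\ge2$, $m\ge2T$ and $\ell\ge1$. The data are:

- orthogonal $m\times m$ matrices $O_1,\dots,O_n$, with $P_0=\mathrm{Id}$, $P_t=O_t\cdots O_1$ and $P=P_n$;
- for each block $I_j=\{jT+1,\dots,(j+1)T\}$, $0\le j<K$, an orthonormal family $(e_i)_{i\in I_j}$ in $\mathbb R^m$;
- unit vectors $w_1,\dots,w_K\in\mathbb R^\ell$, called keys.

The variable is $u=(\xi,\chi_1,\dots,\chi_K)$, where $\xi=(\xi_0,\dots,\xi_n)\in(\mathbb R^m)^{n+1}$ and $\chi_j\in\mathbb R^\ell$. The absolute constants $\Gamma,D,L,L'$ are chosen in this order in the proof of Lemma 5.1.

**The linear map.** Put $\nu_0=\nu_n=1$ and $\nu_t=n^{-1/2}$ for $0<t<n$, so that $\sum_t\nu_t^2\le3$. Define
$$(A\xi)_t=\Gamma\sqrt n\,\big(\xi_t/\nu_t-O_t\xi_{t-1}/\nu_{t-1}\big),\qquad1\le t\le n.$$
Then $\|A\|\le2\Gamma n$, and $(\nu_tP_te)_{0\le t\le n}\in\ker A$ for every $e\in\mathbb R^m$. Telescoping and the Cauchy–Schwarz inequality give $\|\xi_t\|/\nu_t\le\|\xi_n\|+\|A\xi\|/\Gamma$. Therefore
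$$\|\xi\|\le2\|\xi_n\|+2\|A\xi\|/\Gamma.\tag{7}$$

**The smooth function.** Fix a nondecreasing $C^\infty$ function $\theta$ that equals $0$ exactly on $\left]-\infty,0\right]$ and $1$ exactly on $\left[1,+\infty\right[$. Put
$$\Phi(t)=\int_{-\infty}^t\theta,\qquad Z(t)=\Phi(t+2)-\Phi(t-1).$$
Thus $0\le Z\le3$, $Z'\ge0$, and $Z'=1$ on $[-1,1]$. Define $q$ by $q(0)=0$ and
$$q'(s)=-2L\,(|s|-\eta/2)_+\,(1-\theta(s-4)).$$

The *entrances*, *exits* and *gates* are the functions
$$a_i=\langle e_i\mid\xi_0\rangle,\qquad o_i=\langle Pe_i\mid\xi_n\rangle,\qquad s_j=\big(1-\theta(\|\chi_j\|-11)\big)\langle w_j\mid\chi_j\rangle.$$
We also put $s_0=4$. Let $o_i^-=4\eta$ if $i$ is the first index of its block, and $o_i^-=o_{i-1}$ otherwise. For $0\le j<K$, define
$$\begin{aligned}F_j&=\tfrac12\|\xi_n\|^2+6\eta^2\sum_{i\in I_j}\Big[\Phi\Big(-\frac{a_i}\eta-1\Big)-\Phi\Big(\frac{o_i^-+a_i}\eta-1\Big)\Big]-2\eta^2\,\theta\Big(\frac{o_{(j+1)T}}\eta-1\Big)Z\Big(\frac{s_{j+1}}\eta\Big),\\ \alpha_j&=\theta(s_j-2)\Big(1-\theta\Big(\sum_{l>j}\theta(s_l-1)\Big)\Big).\end{aligned}$$
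Finally, with $\omega=1-\theta(\|\xi\|-D)$, let
$$H(u)=\|\xi\|^2+\omega\sum_{j=0}^{K-1}\alpha_j\,(F_j-\|\xi\|^2)+\sum_{j=1}^K\big(q(s_j)+L'\Phi(\|\chi_j\|-10)\big).\tag{8}$$

If $\alpha_j>0$, then $s_j>2$ and $s_l<2$ for all $l>j$. So at most one $\alpha_j$ is positive at any point, and we call its block *active*. Wherever $\alpha_j$ vanishes, all its derivatives vanish too.

**Lemma 5.1** *The constants can be chosen so that the following hold for all data, with an absolute constant $C_0\ge2$.*

1. *$\nabla H$ is $C_0$-Lipschitz and $H(0)-\inf H\le C_0K$.*
2. *If $\langle y\mid A\xi\rangle\ge\|A\xi\|-2$ and $\|\nabla H(u)+(A^*y,0)\|\le\eta$, then $s_K>4$.*

*Proof.* *Choice of constants.* Write $F_j=\frac12\|\xi_n\|^2+F_j^\circ$. Orthonormality and $\eta^2T\le2$ give an absolute constant $C_1$ such that
$$\|\nabla_\xi F_j^\circ\|\le C_1,\qquad|F_j^\circ|\le C_1(1+\|\xi\|).$$
Take $\Gamma=4(C_1+1)$. By (7), the inequality
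$$\|\xi_n\|^2+\|A\xi\|\le2+(C_1+1)\|\xi\|\tag{9}$$
implies $\|\xi_n\|^2+\frac12\|A\xi\|\le2+\frac\Gamma2\|\xi_n\|$. It therefore bounds $\|\xi\|$ by an absolute constant. Choose $D\ge1$ larger than this constant, and large enough that $F_j\le\|\xi\|^2$ whenever $\|\xi\|\ge D$.

Let $\partial_j$ be the partial derivative of (8) with respect to $s_j$, with the gates treated as independent variables. It is the sum of three terms:

- the derivative $q'(s_j)\le0$;
- a nonpositive term coming from $F_{j-1}$;
- a term coming from the weights $\alpha_l$, which vanishes unless $1\le s_j\le3$.

The third term is bounded by an absolute constant $C_2$, because only one block is active and $\omega=0$ for $\|\xi\|\ge D+1$. With $L=C_2+2$ we obtain
$$\partial_j\le-2\eta\quad\text{whenever } s_j\le-\eta\ \text{ or }\ \eta\le s_j\le4.\tag{10}$$
Since $|s_j|\le12$, the quantity $|\partial_j|\,\|\nabla s_j\|$ has an absolute bound. Let $L'$ exceed this bound by $2$.

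*Proof of 1.* Within a block, the entrances and exits are orthonormal linear forms, and each occurs in at most two terms of $F_j^\circ$. Hence the Hessian of $F_j$ in $(\xi,s)$ has an absolute bound. On the support of $\omega$, so do $F_j$ and its gradient.

Put $G=\sum_{l>j}\theta(s_l-1)$. Its Hessian in $s$ is diagonal and bounded. Since $\theta\ge0$, we have $(\theta')^2\le2\|\theta''\|_\infty\theta$, so $\nabla_sG$ is bounded where $G\le1$. Thus $\alpha_j$ has bounded first and second derivatives.

The maps $\chi_j\mapsto s_j$ act on separate variables and have bounded first and second derivatives. Each $\partial_j$ is bounded, $q'$ is Lipschitz, and only one block is active. The Lipschitz bound on $\nabla H$ follows. In (8), the middle term and each $q(s_j)$ are bounded, and the other terms are nonnegative and vanish at $0$. This gives the bound on $H(0)-\inf H$.

*Proof of 2.* The choice of $L'$ forces $\|\chi_j\|<11$ for every $j$. Hence
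$$\nabla_{\chi_j}H=\partial_j\,w_j+\kappa_j\chi_j,$$
where $\kappa_j\ge0$, and $\kappa_j=0$ unless $\|\chi_j\|>10$. We claim that
$$s_j\le4\ \Longrightarrow\ \partial_j>-2\eta.\tag{11}$$
Suppose instead that $s_j\le4$ and $\partial_j\le-2\eta$. If $\kappa_js_j\le0$, the component of $\nabla_{\chi_j}H$ along $w_j$ is at most $-2\eta$. Otherwise $0<s_j\le4$ and $\|\chi_j\|>10$, so the component orthogonal to $\chi_j$ has norm at least $2\eta\sqrt{0.84}>\eta$. Both cases contradict the hypothesis.

By (10) and (11), each of $s_1,\dots,s_K$ satisfies $|s_j|<\eta$ or $s_j>4$. Assume that $s_K\le4$, and let $j<K$ be the last index with $s_j\ge4$. Then $\alpha_j=1$. As a function of $\xi$, $H$ equals $\omega F_j+(1-\omega)\|\xi\|^2$ up to a constant. Since $\omega$ decreases radially and $F_j\le\|\xi\|^2$ where $\omega$ varies,
$$\langle\nabla_\xi H\mid\xi\rangle\ge\omega\big(\|\xi_n\|^2-C_1\|\xi\|\big)+2(1-\omega)\|\xi\|^2\ge\|\xi_n\|^2-C_1\|\xi\|.$$
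Pairing the residual with $\xi$ now gives (9). Thus $\|\xi\|<D$ and $\nabla_\xi H=\nabla_\xi F_j$.

Suppose that $o_i<4\eta$ for some $i\in I_j$, and take the first such $i$, so that $o_i^-\ge4\eta$. We differentiate $F_j$ along $(\nu_tP_te_i)_t$. This direction increases $a_i$ and $o_i$ at unit speed and fixes the other entrances and exits of the block.

The quadratic term contributes $o_i<4\eta$. The two terms containing $a_i$ contribute at most $-6\eta$, since the first has full slope when $a_i\le-2\eta$ and the second has full slope when $a_i\ge-2\eta$. All other contributions are nonpositive. So the derivative is less than $-2\eta$. The direction belongs to $\ker A$ and has norm at most $\sqrt3$, which contradicts the bound on the residual.

Therefore $o_{(j+1)T}\ge4\eta$. Since $|s_{j+1}|<\eta$, the last term of $F_j$ gives $\partial_{j+1}\le-2\eta$. This contradicts (11). ∎

For $i\in I_j$, let $H^i$ be obtained from (8) by replacing with zero the quantities
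$$a_l\ \ (l>i),\qquad o_l\ \ (l\ge i),\qquad s_l\ \ (l>j).\tag{12}$$

**Lemma 5.2** *Suppose that, at $u$, the gates in (12) are less than $\eta/4$ in absolute value. If $\|\xi\|\le D+1$, suppose the same of the entrances and exits in (12). Then $H=H^i$ near $u$.*

*Proof.* Near $u$, the blocks after $j$ are inactive, and $q(s_l)=\theta(s_l-1)=0$ for $l>j$. If $\|\xi\|>D+1$, then $\omega$ vanishes near $u$ and we are done. Otherwise, every term of $F_j$ containing a quantity in (12) vanishes near $u$, both before and after the replacement. The functions $F_0,\dots,F_{j-1}$ contain none of these quantities. ∎

### 5.3 Crossing a product of random rotations

We use the following standard estimate. If $\zeta$ is uniform on a centered sphere of radius at most one in a space of dimension $m'$, then for every vector $x$,
$$\mathsf E\,e^{\langle x\mid\zeta\rangle}\le e^{\|x\|^2/(2m')}.$$
Consequently, for $\|x\|\le1$,
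$$\mathsf P\big(|\langle x\mid\zeta\rangle|\ge\gamma\big)\le2e^{-\gamma^2m'/2}.\tag{13}$$
Suppose that $m'\ge m/2$, and let $\Pi$ be an orthogonal projector of rank at most $p$. With $\mathsf g$ an independent standard Gaussian vector in the range of $\Pi$, we also get
$$\mathsf E\,e^{m\|\Pi\zeta\|^2/8}=\mathsf E\,e^{\sqrt m\langle\mathsf g\mid\zeta\rangle/2}\le\mathsf E\,e^{\|\mathsf g\|^2/4}\le2^{p/2}.\tag{14}$$

A *probe* of an orthogonal matrix $O$ asks for $Ox$ or $O^*x$. Its *known domain* $E$ is the span of the inputs of the forward probes and the answers to the adjoint probes. Suppose that $O$ is Haar distributed and is probed adaptively, using side information independent of $O$. Conditionally on this information and the answers, the restriction of $O$ to $E^\perp$ is a Haar-distributed isometry onto $(OE)^\perp$. This standard fact follows from the invariance of Haar measure by induction on the probes.

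**Lemma 5.3** *Let $O_1,\dots,O_n$ be independent Haar matrices. Consider a deterministic procedure with side information independent of them, which acts as follows.*

1. *It makes some adaptive probes. Let $\mathcal F$ be generated by the side information and the answers.*
2. *It receives a fresh vector $e$, uniform on the unit sphere of a subspace of dimension at least $m/2$ determined by the side information.*
3. *It performs at most $n-1$ rounds. In each round it chooses probes for all the matrices before seeing any of their answers.*
4. *It names a vector $x$ with $\|x\|\le1$.*

*If each matrix is probed at most $p$ times in all, where $1\le p\le m/2$, then*
$$\mathsf P\big(|\langle x\mid Pe\rangle|\ge\gamma\ \big|\ \mathcal F\big)\le\exp(np-\gamma^2m/8).$$

*Proof.* Add empty rounds so that there are exactly $n-1$. For $0\le t<n$, let $E_t$ be the known domain of $O_{t+1}$ after $t$ rounds. Let $E_n=\mathbb Rx$, and put $\rho_t=\|\Pi_{E_t}P_te\|$. The space $E_0$ is determined before $e$ is drawn, so (14) gives
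$$\mathsf E[e^{m\rho_0^2/8}\mid\mathcal F]\le2^{p/2}.$$

Fix $t<n$. Condition on the side information, on $e$, on every matrix except $O_{t+1}$, and on the answers of $O_{t+1}$ up to the end of round $t$. This information contains $\mathcal F$ and determines $P_te$, $E_t$ and $U=O_{t+1}E_t$.

It also determines $E_{t+1}$. Indeed, if $t<n-1$, it determines the probes of round $t+1$ and the matrix $O_{t+2}$. If $t=n-1$, it determines $x$.

Under this conditioning, $P_{t+1}e=v+\zeta$, where $v\in U$ has norm $\rho_t$ and $\zeta$ is uniform on a centered sphere of radius at most one in $U^\perp$. Write $U+E_{t+1}$ as an orthogonal sum $U\oplus E'$, where $\dim E'\le p$. By Pythagoras' theorem,
$$\rho_{t+1}^2\le\|\Pi_{U\oplus E'}(v+\zeta)\|^2=\rho_t^2+\|\Pi_{E'}\zeta\|^2.$$
Applying (14) and the tower property yields
$$\mathsf E[e^{m\rho_{t+1}^2/8}\mid\mathcal F]\le2^{p/2}\,\mathsf E[e^{m\rho_t^2/8}\mid\mathcal F].$$
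Hence $\mathsf E[e^{m\rho_n^2/8}\mid\mathcal F]\le2^{(n+1)p/2}\le e^{np}$. Since $|\langle x\mid Pe\rangle|\le\rho_n$, Markov's inequality completes the proof. ∎

### 5.4 Proof of Theorem 4.2

**Step 1: Scaling.** Let $C_3$ be a large absolute constant. The constant $C$ is chosen last. Put
$$\eta=\frac\epsilon{\sqrt\delta},\quad K=\Big\lfloor\frac\Delta{C_0^2\delta}\Big\rfloor,\quad m=\Big\lfloor\frac rn\Big\rfloor,\quad\ell=\lceil C_3\eta^{-2}\log(rQ)\rceil,\quad R=C_0\sqrt\delta.$$
Draw the matrices, the orthonormal families and the keys independently and uniformly. Define $f=0$, $g=\|\cdot\|$ and
$$h(Ru)=C_0\delta\,H(u),\qquad c(Ru)=C_0\delta\,A\xi.$$
For large $C$, the hypotheses give $K\ge2$, $m\ge2T$ and $(n+1)m+K\ell\le d$. We pad both spaces with unused coordinates. Lemma 5.1(1) and $\|\nabla c\|\le2\Gamma n\sqrt\delta\le1$ give Assumption 1.2. Moreover,
$$Q/(2C_0^2)\le KT\le Q.$$

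If $(Ru,y)$ satisfies (2), then $y\in\partial\|\cdot\|(w)$ for some $w$ within $\delta$ of $c(Ru)$. Therefore $\langle y\mid c(Ru)\rangle\ge\|c(Ru)\|-2\delta$. After scaling, Lemma 5.1(2) applies and gives $s_K(u)>4$.

We now work in the variable $u$ and fix the seed of the algorithm. Its number of queries satisfies $N\le nQ/C\le n(KT-1)$. It suffices to show that its output has $s_K\le4$ with probability at least $9/10$.

Set
$$\gamma=\frac\eta{4(D+1)},\qquad\mu=\frac{\gamma^2m}8,\qquad k=\Big\lfloor\frac\mu{16n^2T}\Big\rfloor.$$
The number $\mu$ is comparable to $\eta^2r/n$, which is at least $Cn^3\eta^{-4}\log(rQ)$ by (4). So $k\ge1$ for large $C$, and $k\mu$ is comparable to $\eta^6r^2/n^4$. Using (4) again, and $N+1\le rQ$, we can ensure that
$$\mu\ge C_3\log(rQ),\qquad n\log(2K)\le\mu/4,\qquad S+\log N\le k\mu/4.\tag{15}$$

**Step 2: A modified oracle.** The modified oracle keeps a counter $i$, initially $1$. On receiving a query, it increases the counter by one if
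$$\|\xi\|\le D+1\quad\text{and}\quad|o_i|\ge\eta/4.\tag{16}$$
It then answers using the true matrix $A$ and the function $H^i$ for the updated counter. The run stops if the counter reaches $KT+1$.

Suppose that the counter is $i\in I_j$ just before a given query. This event and the query are determined by the matrices, by $e_1,\dots,e_i$ and by $w_1,\dots,w_j$. Conditionally on these, each $e_l$ with $l>i$ is uniform on the unit sphere of a subspace of dimension at least $m/2$. Each later key is uniform on its sphere.

Call the query *lucky* if $|s_l|\ge\eta/4$ for some $l>j$, or if $\|\xi\|\le D+1$ and $\max\{|a_l|,|o_l|\}\ge\eta/4$ for some $l>i$. We count the output as one more query. Recall that $s_l=0$ when $\|\chi_l\|\ge12$. By (13), the probability that some query is lucky is at most
$$(N+1)\big(4KTe^{-\gamma^2m/4}+2Ke^{-\eta^2\ell/4608}\big)\le1/20,$$
provided that $C_3$ is large.

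Suppose that no query is lucky and the counter stays at most $KT$. By Lemma 5.2 and induction, the true and modified runs coincide. Their common output satisfies $|s_K|<\eta/4$. It remains to bound the probability that the counter reaches $KT+1$.

**Step 3: Each challenge takes $n$ queries.** For $i\ge2$, let $t_i$ be the number of the query at which the counter becomes $i$, with $t_i=+\infty$ if there is none. For $2\le i\le KT$, call $i$ *fast* if
$$t_{i+1}\le\min\{N,\ t_i+n-1\}.$$
Fix $i$, and let $\pi$ be the probability that it is fast. We prove that
$$\pi\le e^{-\mu/4}.\tag{17}$$

Let $W$ consist of the matrices, the keys and $e_1,\dots,e_{i-1}$. It determines whether $t_i\le N$. In that case it also determines the pair
$$\sigma(W)=(t_i,\ \text{the state just before query }t_i),$$
which takes at most $N2^S$ values. This is the only use of the memory bound.

Given $W$, draw $k$ independent copies $e^1,\dots,e^k$ of $e_i$. For each copy, continue the modified run from $\sigma(W)$. By Jensen's inequality, the probability that $t_i\le N$ and all $k$ continuations are fast is at least $\pi^k$.

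A fast continuation receives between $1$ and $n-1$ answers from $H^i$ and then submits a query satisfying (16). Define its *label* to be the list of the active blocks at the answered queries, with the entry $0$ if no block is active. There are at most $(2K)^n$ labels.

Fix a value of $\sigma$ and $k$ labels. We describe a probing procedure whose side information consists of the keys, the vectors $e_1,\dots,e_{i-1}$ and the copies already received. For each copy $e$ in turn, it acts as follows.

1. It computes $Pe_l$ for every $l<i$ that belongs to a block in the label. This takes at most $(n-1)T$ probes of each matrix.
2. It receives $e$ and simulates the algorithm from $\sigma$, answering with $H^i$ and $e_i=e$, for the number of queries given by the label. It abandons this simulation if an active block disagrees with the label.
3. It takes the next query and names $x=\xi_n/(D+1)$. If $\|\xi\|>D+1$ or the simulation was abandoned, it names $x=0$.
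4. It computes $Pe$ with one more probe of each matrix, and so learns whether $|\langle x\mid Pe\rangle|\ge\gamma$. We call this event a success.

The value and gradient of $H^i$ depend on the matrices only through the vectors $Pe_l$ with $l<i$ in the active block. These were computed in item 1. Each simulated query therefore needs only two products with $A$ and one with $A^*$. They form one round, with three probes of each matrix.

In total, each matrix is probed at most $p=4knT$ times. By the choice of $k$, we have $np\le\mu/4$ and $p\le m/2$. Lemma 5.3 bounds the conditional probability of each success by $e^{-3\mu/4}$. Item 4 makes the earlier successes part of the information on which we condition. So all $k$ simulations succeed with probability at most $e^{-3k\mu/4}$.

If all $k$ continuations from $\sigma(W)$ are fast, then all $k$ simulations succeed for some value of $\sigma$ and some labels. A union bound and (15) give
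$$\pi^k\le N2^S(2K)^{nk}e^{-3k\mu/4}\le e^{-k\mu/4}.$$
This proves (17).

**Step 4: Conclusion.** By (15) and (17), the probability that some index is fast is at most $KTe^{-\mu/4}\le1/20$. If none is fast, reaching $KT+1$ requires at least $1+n(KT-1)>N$ queries. Together with Step 2, this shows that the output is an $(\epsilon,\delta)$-saddle point with probability at most $1/10$. Averaging over the seed completes the proof. ∎

### 5.5 Proofs of the corollaries

In both corollaries $Q\le r$, so the condition on $d$ in (4) holds. For small $\epsilon$ we also have $\Delta\ge C\delta$ and $\Lambda=\mathcal O(\log d)$. The upper bounds follow from Theorem 4.1.

For Corollary 4.3, take $n=\lfloor\epsilon^{-1/2}/C\rfloor$. The right-hand side of the last inequality in (4) is then at least $C^3\epsilon^5r^2$. Since $\epsilon^5r\ge r^{1/6}$, we have $r\log(rQ)\le\epsilon^5r^2$ for small $\epsilon$. Thus (4) holds whenever $S\le\epsilon^5r^2$, and Theorem 4.2 gives $\Omega(nQ)=\Omega(\Delta\epsilon^{-5/2})$ queries.

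For Corollary 4.4, take $n=\lfloor(r^2/(2CS))^{1/4}\rfloor$. For small $\epsilon$ we have $2\le n\le r^{1/4}\le1/(C\epsilon)$, and $r\log(rQ)\le d\le S$. Hence (4) holds, and Theorem 4.2 gives $\Omega(nQ)=\Omega(\epsilon^{-3}S^{-1/4})$ queries. ∎
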